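# An arcsine law for the optimal rate of estimation of non-regular parameters whose smoothing bias is a mixture of powers

Claude

*Autonomous unpublished manuscript*

## Abstract

Bibaut and van der Laan (2017) estimate a non-regular parameter through smoothed parameters with bias of order $\delta^\beta$ and standard error of order $n^{-1/2}\delta^{-\gamma}$. The best smoothing level $\delta$ gives the rate $n^{-r}$, where $r=\beta/(2\beta+2\gamma)$. We determine how far this rate can be improved when the bias is an exact mixture of powers of $\delta$, as happens when each covariate stratum follows its own power law.

Our upper bounds cover linear smoothed parameters under a second moment condition with known $\gamma>0$. Matching lower bounds hold for a density at a point and, under a known treatment mechanism, for a mean counterfactual outcome with weak overlap and for a dose-response curve at a point.

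If the mixing measure has bounded total variation and its exponents range over $[\beta,\infty)$, the minimax rate is exactly $n^{-(2/\pi)\arcsin\sqrt r}$. For a general closed set of exponents, the rate exponent is given by a hitting probability of planar Brownian motion. The rate is $n^{-1/2+o(1)}$ if and only if the set has logarithmic capacity zero. The lower bounds have counterparts at a fixed distribution. For mixtures of one sign, with a known second moment bound and a known positive lower bound on the exponents, one confidence interval is valid in finite samples and has the optimal length exponent for every set simultaneously. Without the sign restriction this is impossible.

## 1 Introduction

### 1.1 Statistical formulation and estimation problem

Let $O_1,\dots,O_n$ be independent draws from a distribution $P$ in a model $\mathcal M$. We wish to estimate a real parameter $\Psi(P)$ that is not pathwise differentiable. We use the three examples of Bibaut and van der Laan (2017), centered and rescaled for convenience. In each, $L\ge1$ is a constant.

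**Example 1: density at a point.** The real variable $O$ has a density $p\le L$ that is continuous at zero, and $\Psi(P)=p(0)$.

**Example 2: mean counterfactual outcome.** Here $O=(W,A,Y)$ with $A$ and $Y$ binary. The propensity score $g(w)=P(A=1\mid W=w)$ is known. For some $\beta\in(0,1)$, it satisfies $P(g(W)\le x)\le Lx^\beta$ for all $x>0$. The target is $\Psi(P)=E_P\bar Q(W)$, where $\bar Q(w)=E_P[Y\mid A=1,W=w]$. For lower bounds we take the covariate to be the score itself, so that $g(w)=w\in(0,1]$.

**Example 3: dose-response curve at a point.** Now $W\in[0,1]^d$, $A\in[-1,1]$ and $Y$ is binary. The dose has a known conditional density with $1/L\le g(a\mid w)\le L$. The regression $\bar Q(a,w)=E_P[Y\mid A=a,W=w]$ is continuous in $a$, and $\Psi(P)=E_P\bar Q(0,W)$.

### 1.2 Smoothed target parameters and mixtures of powers

For $0<\delta\le1$, consider a smoothed parameter and its unbiased estimator,
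$$\Psi_\delta(P)=E_P\varphi_\delta(O),\qquad \widehat\Psi_n(\delta)=\frac1n\sum_{i=1}^n\varphi_\delta(O_i),$$
where $\varphi$ is known and jointly measurable. Let $K$ be a bounded probability density supported in $[-1,1]$, and put $K_\delta=\delta^{-1}K(\cdot/\delta)$. In the three examples, $\varphi_\delta(O)$ is respectively
$$K_\delta(O),\qquad \frac{AY}{\max(g(W),\delta)},\qquad \frac{K_\delta(A)Y}{g(A\mid W)}.$$

Bibaut and van der Laan assume that the bias is asymptotic to a multiple of $\delta^\beta$, with the corresponding relation for its derivative. We study distributions for which
$$\Psi(P)-\Psi_\delta(P)=\int\delta^u\,\mu_P(du),\qquad 0<\delta\le1,\tag{1}$$
where $\mu_P$ is a finite signed measure on $(0,\infty)$.

We say that $P$ has *leading exponent* $\beta$ if $\mu_P$ is carried by $[\beta,\infty)$ and has a nonzero atom at $\beta$. By dominated convergence, the bias and its derivative then obey the asymptotic power laws just described. Those laws do not imply (1), which is an additional structural assumption.

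**Example 1, continued.** Equation (1) holds if, on each half of $[-1,1]$, the density is $p(0)$ plus a mixture of positive powers of $|y|$. Absolutely convergent Taylor and fractional power series are special cases.

**Example 2, continued.** Equation (1) holds if, after weighting by $\bar Q(W)$, the inverse score $1/g(W)$ follows a mixture of Pareto laws on $[1,\infty)$.

**Example 3, continued.** Equation (1) holds if
$$\bar Q(a,w)=q_0(w)-q_1(w)|a|^{h(w)},\qquad h(w)>0.\tag{2}$$
Each stratum follows a single power law, but averaging over $W$ can produce a continuum of exponents.

### 1.3 Proposed method

Under (1), an average of the $\widehat\Psi_n(\delta)$ with signed weights can cancel part of the bias. Finitely many powers can be cancelled exactly at a constant cost in variance. With a continuum of powers, more accurate cancellation costs more variance.

The Laplace transform of the weights, in the variable $\log(1/\delta)$, describes this trade-off. It must equal one at the exponent zero. Its size on the set of exponents controls the bias, and its size on the line $\operatorname{Re}z=-\gamma$ controls the variance. Since the transform is analytic, these sizes are linked through harmonic measure. We construct transforms that balance them. The same functions, evaluated in the opposite half-plane, yield pairs of distributions that no estimator can separate.

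### 1.4 State of the art

**Smoothing and bias reduction.** Bibaut and van der Laan (2017) learn the exponents at coarse smoothing levels and use them to select one level. The resulting rate $n^{-r}$ is the classical minimax rate for densities and regression functions in Hölder balls (Stone, 1980), so further structure is needed to improve it. Cancelling finitely many known powers is the generalized jackknife (Schucany and Sommers, 1977). Nearly parametric rates are known for analytic densities (Golubev and Levit, 1996).

**Weak overlap.** Khan and Tamer (2010) establish slower than parametric rates. Ma and Wang (2020) and Sasaki and Ura (2022) correct trimming bias under smoothness conditions. Orihara, Komukai and Li (2026) use polynomial approximation and extrapolation. We are not aware of an earlier minimax result for these problems with a continuum of bias exponents.

**Adaptive confidence intervals.** Uniformly valid intervals cannot adapt across Hölder classes (Low, 1997). Positive results use self-similarity (Giné and Nickl, 2010; Armstrong, 2021), power-law bounds on Fourier transforms (Schennach, 2020), or shape constraints (Cai, Low and Xia, 2013). From the last work we borrow the idea of bracketing the target by estimators with biases of opposite signs.

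**Analytic continuation.** The duality between linear estimators and two-point bounds is developed by Donoho and Liu (1991). Polyanskiy and Wu (2019) combine it with complex analysis. Harmonic measure is the classical measure of stability for analytic continuation (see Trefethen, 2020). The closest analytic result that we know is that of Brown and Grabovsky (2024), who find an arcsine exponent for the deterministic extrapolation of a completely monotone function from an interval to a finite point outside it. Our problem concerns the limit at infinity, under noise that grows exponentially. We also use Blaschke products as extremal functions, as in Fisher and Micchelli (1980), and a variant of the Müntz–Legendre functions (Borwein, Erdélyi and Zhang, 1994).

### 1.5 Contributions and article organization

For the three examples, we show that mixtures of powers with exponents at least $\beta$ have minimax rate $n^{-\rho_\beta}$, where
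$$\rho_\beta=\frac1\pi\arccos\frac{\gamma}{\beta+\gamma}=\frac2\pi\arcsin\sqrt r .\tag{3}$$
We always have $r<\rho_\beta<1/2$. For kernel smoothing, $\gamma=1/2$ and the comparison is as follows.

| $\beta$ | $0.1$ | $1/2$ | $1$ | $2$ |
|---|---|---|---|---|
| Best deterministic smoothing level, $r$ | $0.083$ | $1/4$ | $1/3$ | $2/5$ |
| Best estimator, $\rho_\beta$ | $0.186$ | $1/3$ | $0.392$ | $0.436$ |

Section 2 defines the estimators. Section 3 gives the minimax exponent for every closed set of exponents, the results at a fixed distribution, and the confidence intervals. Section 4 verifies the assumptions in the examples and shows that the lower bound already holds in model (2). Section 5 discusses limitations. The appendix proves the three lemmas.

## 2 Estimator

### 2.1 Notations

Our upper bounds use one assumption on the smoothing scheme.

**B1.** There are $\gamma>0$ and $V<\infty$ such that, for all $P\in\mathcal M$ and $\delta,\delta'\in(0,1]$,
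$$E_P|\varphi_\delta(O)\varphi_{\delta'}(O)|\le V\max(\delta,\delta')^{-2\gamma}.$$

We treat $\gamma$ as known and take $n\ge2$. An *exponent set* is a nonempty closed set $E\subset\mathbb R$ with a positive minimum. Let $\mathcal M(E,M)$ consist of the $P\in\mathcal M$ that satisfy (1) with $\mu_P$ carried by $E$ and $|\mu_P|(E)\le M$. Let $\mathcal M_+(E,M)$ be the subset on which $\mu_P$ is *one-signed*, meaning $\mu_P\ge0$ or $\mu_P\le0$. The minimax root mean squared error over a class $\mathcal C$ is
$$\mathcal R_n(\mathcal C)=\inf_{T_n}\sup_{P\in\mathcal C}\{E_P(T_n-\Psi(P))^2\}^{1/2}.$$

Start a Brownian motion at the origin of the complex plane. Let $\omega(E)$ be the probability that it hits $E$ before the line $\operatorname{Re}z=-\gamma$, and define
$$\rho(E)=\frac{1-\omega(E)}2 .$$
We usually translate by $\gamma$. The motion then starts at $\gamma$ and must hit $E+\gamma$ before leaving $\mathbb C_+=\{\operatorname{Re}z>0\}$.

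Put $\lambda=\beta+\gamma$. The function $(2/\pi)\operatorname{Re}\arccos(z/\lambda)$ is bounded and harmonic on $\mathbb C_+\setminus[\lambda,\infty)$. It equals one on the imaginary axis and zero on the slit. Hence $\rho([\beta,\infty))=\rho_\beta$.

### 2.2 Estimator definition

A *filter* is an analytic function $H$ on $\mathbb C_+$ that is real on $(0,\infty)$ and satisfies $|H|\le1$ and $H(\gamma)>0$. By the Paley–Wiener theorem, there is a real $f_H\in L_2(0,\infty)$ with
$$\int_0^\infty f_H(t)e^{-zt}\,dt=\frac{2\gamma}{z+\gamma}\,\frac{H(z)}{H(\gamma)},\qquad \|f_H\|_2^2\le\frac{2\gamma}{H(\gamma)^2}.\tag{4}$$
Our estimator is
$$\widehat\Psi_n[H]=\int_0^\infty f_H(t)\,e^{-\gamma t}\,\widehat\Psi_n(e^{-t})\,dt .$$

**Lemma 1.** *Assume B1 and (1). Then*
$$\Psi(P)-E_P\widehat\Psi_n[H]=\int\frac{2\gamma}{u+2\gamma}\,\frac{H(u+\gamma)}{H(\gamma)}\,\mu_P(du),\qquad \operatorname{Var}_P\widehat\Psi_n[H]\le\frac{4V}{nH(\gamma)^2}.$$
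*In particular, if $|H|\le n^{-1/2}$ on $E+\gamma$ and $P\in\mathcal M(E,M)$, then*
$$E_P(\widehat\Psi_n[H]-\Psi(P))^2\le\frac{M^2+4V}{nH(\gamma)^2}.\tag{5}$$

The filter $H(z)=\delta^z$ with $\delta^{\beta+\gamma}=n^{-1/2}$ gives the usual rate $n^{-r}$. We now construct better filters.

**A half-line of exponents.** The cosine maps the strip $|\operatorname{Re}\theta|<\pi$ onto $\mathbb C\setminus(-\infty,-1]$, identifying only $\theta$ and $-\theta$. For $N>0$, the relation
$$C_N(\cos\theta)=\cosh(N\theta)$$
therefore defines an analytic function on that slit plane. It is the Chebyshev function of imaginary degree $iN$. Since $|\cosh(N\theta)|\le\cosh(N\operatorname{Re}\theta)$,
$$|C_N(z)|\le\begin{cases}\cosh(N\pi)&\text{on the slit plane},\\ \cosh(N\pi/2)&\text{if }\operatorname{Re}z\ge0,\\ 1&\text{if }z\in[1,\infty).\end{cases}\tag{6}$$
Choose $N$ with $\cosh(N\pi/2)=\sqrt n$, and set
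$$H_{\beta,n}(z)=n^{-1/2}\,C_N\!\left(\frac z{\beta+\gamma}\right).$$
By (6), this is a filter bounded by $n^{-1/2}$ on $[\beta+\gamma,\infty)$. As $e^{N\pi/2}\ge\sqrt n$,
$$\sqrt n\,H_{\beta,n}(\gamma)=\cosh(N\pi\rho_\beta)\ge\tfrac12n^{\rho_\beta}.\tag{7}$$

**A general set of exponents.** Here we cancel $O(\log n)$ suitably placed powers.

**Lemma 2.** *Let $E$ be a compact exponent set. For each $\epsilon\in(0,1)$ there are distinct points $x_1,\dots,x_m\in E+\gamma$, with $m\ge1$, such that the filter*
$$B_{E,\epsilon}(z)=\prod_{j=1}^m\frac{x_j-z}{x_j+z}$$
*satisfies*
$$\sup_{E+\gamma}|B_{E,\epsilon}|\le\epsilon,\qquad \prod_{k\ne j}\frac{|x_k-x_j|}{x_k+x_j}\ge\epsilon\quad\text{for every }j.\tag{8}$$
*As $\epsilon\to0$, we have $m=O(\log(1/\epsilon))$ and $B_{E,\epsilon}(\gamma)=\epsilon^{\omega(E)+o(1)}$.*

For an arbitrary exponent set and $R\ge\min E$, write $E_R=E\cap(0,R]$ and use
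$$H(z)=B_{E_R,\epsilon}(z)\,\epsilon^{z/R},\qquad\epsilon=n^{-1/2}.\tag{9}$$
The first factor handles the exponents up to $R$ and the second handles the rest. Thus $|H|\le n^{-1/2}$ on $E+\gamma$.

**An unknown leading exponent.** We adapt the pilot step of Bibaut and van der Laan. Form three disjoint subsamples of size $l=\lfloor n/3\rfloor$. On subsample $i\in\{1,2\}$, compute
$$D_i(t)=\widehat\Psi_l(e^{-t-1})-\widehat\Psi_l(e^{-t}),\qquad \hat\beta_i=\frac1{t_i}\log\left|\frac{D_i(t_i)}{D_i(2t_i)}\right|,$$
where $t_1=\sqrt{\log n}$ and $t_2=(\log n)/\{8(\hat\beta_1+\gamma)\}$. If $\hat\beta_i$ is undefined or below $2/\log n$, replace it by $2/\log n$. Put $\tilde\beta=(\lfloor\hat\beta_2\log n\rfloor-1)/\log n$. Define $\widetilde\Psi_n=\widehat\Psi_l[H_{\tilde\beta,l}]$, computed on the third subsample.

## 3 Asymptotic analysis

### 3.1 Least favorable perturbations

The lower bounds require a sufficiently rich model. For a signed measure $\nu$ on $[\beta,\infty)$, define
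$$\|\nu\|=\int u\,|\nu|(du),\qquad J(\nu)^2=\int_0^\infty\left(\int ue^{-(u+\gamma)t}\,\nu(du)\right)^2dt .$$
Note that $|\nu|(\mathbb R)\le\|\nu\|/\beta$ and $J(\nu)\le\|\nu\|/\sqrt{2\gamma}$. Write $\mathrm{Dir}_\beta$ for the unit mass at $\beta$.

**B2** (at $\beta$)**.** There are constants $c_0,C_0,C_1>0$ and $\psi_0$, a measurable function $k:[\beta,\infty)\to[0,1]$, and distributions $P_\nu\in\mathcal M$ satisfying (1), indexed by the signed measures on $[\beta,\infty)$ with $\|\nu\|\le c_0$, such that
$$\Psi(P_\nu)=\psi_0+\nu(\mathbb R),\qquad \mu_{P_\nu}=C_0\mathrm{Dir}_\beta+k\nu,\qquad \mathrm{KL}(P_\nu,P_{\nu'})\le C_1J(\nu-\nu')^2 .$$

Given $M>C_0$, we decrease $c_0$ until $c_0/\beta<\min(C_0,M-C_0)$. Every $P_\nu$ then has leading exponent $\beta$. If $\min E=\beta$ and $\nu$ is carried by $E$, then $P_\nu\in\mathcal M(E,M)$. If also $\nu\ge0$, then $P_\nu\in\mathcal M_+(E,M)$. Pinsker's inequality gives
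$$\mathrm{TV}(P_\nu^n,P_{\nu'}^n)\le\sqrt{nC_1}\,J(\nu-\nu').\tag{10}$$

**Lemma 3.** *For every exponent set $E$ there are signed measures $\nu_n$ on $E$ with*
$$\|\nu_n\|\le1,\qquad J(\nu_n)\le n^{-1/2},\qquad \Delta_n:=\nu_n(\mathbb R)\ge n^{-\rho(E)-o(1)}.$$
*For $E=[\beta,\infty)$ one can achieve $\Delta_n\ge cn^{-\rho_\beta}$, where $c>0$ depends only on $\beta$ and $\gamma$.*

Below, $\nu_n=\nu_n^+-\nu_n^-$ is the Jordan decomposition.

### 3.2 Optimal rate in mean squared error

**Theorem 1.** *Assume B1, and let $E$ be an exponent set with minimum $\beta$.*

*(a) For every $M$,*
$$\mathcal R_n(\mathcal M(E,M))\le n^{-\rho(E)+o(1)},\qquad \mathcal R_n(\mathcal M([\beta,\infty),M))\le2\sqrt{M^2+4V}\;n^{-\rho_\beta}.$$

*(b) If B2 holds at $\beta$ and $M>C_0$, then for some $c>0$,*
$$\mathcal R_n(\mathcal M_+(E,M))\ge n^{-\rho(E)-o(1)},\qquad \mathcal R_n(\mathcal M_+([\beta,\infty),M))\ge c\,n^{-\rho_\beta}.$$

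**Proof.** (a) The half-line bound follows from (5) and (7). For general $E$, use the filter (9) with $R$ fixed. Lemma 2 and $\omega(E_R)\le\omega(E)$ give
$$\frac1{\sqrt n\,H(\gamma)}\le n^{-\rho(E)+\gamma/(2R)+o(1)}.\tag{11}$$
Apply (5), and note that $R$ is arbitrarily large.

(b) Put $\tau=\min\{c_0,1/(2\sqrt{C_1})\}$. The distributions $P_{\tau\nu_n^+}$ and $P_{\tau\nu_n^-}$ belong to $\mathcal M_+(E,M)$, and their targets differ by $\tau\Delta_n$. By (10), their $n$-fold products are within $1/2$ in total variation. Under one of them, any estimator therefore errs by at least $\tau\Delta_n/2$ with probability at least $1/4$. Its root mean squared error there is at least $\tau\Delta_n/4$. Lemma 3 concludes the proof. ∎

**When is a nearly parametric rate possible?** By Kakutani's theorem, $\omega(E)=0$ exactly when $E$ has logarithmic capacity zero (see Port and Stone, 1978). Under the assumptions of part (b), this condition is thus necessary and sufficient for the minimax rate to be $n^{-1/2+o(1)}$. It holds for every countable exponent set. It fails for every nondegenerate interval, and also for a translate of the middle-thirds Cantor set, although that set has Lebesgue measure zero.

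### 3.3 Optimal rate at a fixed distribution

The results of Bibaut and van der Laan hold for a fixed $P$ as $n\to\infty$. In that setting minimax rates can sometimes be beaten at every distribution (Brown, Low and Zhao, 1997), so a separate lower bound is needed.

**Theorem 2.** *Assume B1.*

*(a) If $P\in\mathcal M$ satisfies (1) and has leading exponent $\beta$, then $\widetilde\Psi_n-\Psi(P)=O_P(n^{-\rho_\beta})$.*

*(b) Let $E$ be an exponent set, assume B2 at $\beta=\min E$, and let $M>C_0$. Let $a_n=n^{-\rho(E)-\eta}$ for some $\eta>0$. If $E=[\beta,\infty)$, any positive sequence $a_n=o(n^{-\rho_\beta})$ is allowed. For every sequence of estimators $T_n$, there is a single $P\in\mathcal M_+(E,M)$ with leading exponent $\beta$ such that*
$$\liminf_{n\to\infty}P^n\big(|T_n-\Psi(P)|\le a_n\big)=0 .$$

**Proof.** (a) By dominated convergence, as $t\to\infty$,
$$E_PD_i(t)=\int e^{-ut}(1-e^{-u})\,\mu_P(du)\sim Ce^{-\beta t}$$
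for some $C\ne0$. By B1, the standard deviation of $D_i(t)$ is $O(n^{-1/2}e^{\gamma t})$. Hence, uniformly over deterministic $t$ between $\sqrt{\log n}$ and $(\log n)/\{6(\beta+\gamma)\}$,
$$\log|D_i(t)/D_i(2t)|=\beta t+o_P(1).$$
Thus $\hat\beta_1$ is consistent, and $t_2/\log n\to1/\{8(\beta+\gamma)\}$ in probability. Conditioning on the first subsample gives $\hat\beta_2=\beta+o_P(1/\log n)$.

With probability tending to one, we then have $\beta-3/\log n\le\tilde\beta\le\beta$. On this event, (5) and (7) bound the conditional mean squared error on the third subsample by a constant times $l^{-2\rho_{\tilde\beta}}$. This is $O(n^{-2\rho_\beta})$, because $\beta\mapsto\rho_\beta$ is locally Lipschitz.

(b) By Lemma 3, $a_n=o(\Delta_n)$. The set $\mathcal X$ of nonnegative measures on $E$ with $\|\nu\|\le c_0$ is a complete metric space under $\|\cdot\|$. For integers $n_0,q\ge2$, define
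$$\mathcal F_{n_0,q}=\{\nu\in\mathcal X:\ P_\nu^n(|T_n-\Psi(P_\nu)|\le a_n)\ge2/q\ \text{ for all }n\ge n_0\}.$$
This set is closed, since $\Psi(P_\nu)$ is continuous in $\nu$ and $P_\nu^n$ is continuous in total variation.

Suppose that it has nonempty interior. It then has an interior point $\nu_*$ with $\|\nu_*\|<c_0$. For a small fixed $\tau<1/(q\sqrt{C_1})$ and every $n$, it contains
$$\xi_j=\nu_*+\tau\{(j/q)\nu_n^++(1-j/q)\nu_n^-\},\qquad j=1,\dots,q .$$
The targets $\Psi(P_{\xi_j})$ are spaced by $\tau\Delta_n/q$, which eventually exceeds $2a_n$. The $q$ events $\{|T_n-\Psi(P_{\xi_j})|\le a_n\}$ are then disjoint. By (10), each has probability at least $2/q-\tau\sqrt{C_1}>1/q$ under $P_{\xi_1}^n$. This is a contradiction.

By Baire's theorem, some $\nu\in\mathcal X$ belongs to none of the sets $\mathcal F_{n_0,q}$. Take $P=P_\nu$. ∎

### 3.4 Adaptive confidence intervals

Suppose that $V$ and a lower bound $\underline\beta>0$ on the exponents are known, and fix $\alpha\in(0,1/2)$. Enumerate as $(E^{(j)},R_j)$, $j\ge1$, all pairs consisting of a nonempty finite union of compact intervals with positive rational endpoints, and a positive integer. With $\epsilon=n^{-1/2}$, define the filters
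$$H_j^+(z)=B_{E^{(j)},\sqrt\epsilon}(z)^2\,\epsilon^{z/R_j},\qquad H_j^-(z)=H_j^+(z)\,\frac{\underline\beta+\gamma-z}{\underline\beta+\gamma+z}.$$
Let $I_j$ be the convex hull of the two intervals
$$\left[\widehat\Psi_n[H]\mp\frac2{H(\gamma)}\sqrt{\frac{2^{j+1}V}{n\alpha}}\right],\qquad H\in\{H_j^+,H_j^-\},$$
and set $CI_n=\bigcap_{j\le n}I_j$. This construction uses neither $E$, nor $M$, nor the sign of $\mu_P$. We write $|I|$ for the length of an interval $I$.

**Theorem 3.** *Assume B1.*

*(a) If $P\in\mathcal M$ satisfies (1) with $\mu_P$ one-signed and carried by $[\underline\beta,\infty)$, then $P^n(\Psi(P)\in CI_n)\ge1-\alpha$ for every $n\ge2$. For every exponent set $E\subset[\underline\beta,\infty)$ and every $M$,*
$$\sup_{P\in\mathcal M_+(E,M)}E_P|CI_n|\le n^{-\rho(E)+o(1)}.$$

*(b) Assume B2 at $\beta=\min E$, and let $M>C_0$. Any interval with coverage at least $1-\alpha$ on $\mathcal M_+(E,M)$ has maximal expected length at least $n^{-\rho(E)-o(1)}$ on that class.*

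*(c) Assume B2 at $\beta$, and let $M>C_0$. Any interval with coverage at least $1-\alpha$ on the signed class $\mathcal M([\beta,\infty),M)$ has expected length at least $cn^{-\rho_\beta}$, for some $c>0$, at the distribution indexed by $\nu=0$.*

At $\nu=0$ the bias is a single exact power. There $CI_n$ has expected length at most $n^{-1/2+o(1)}$ whenever $\underline\beta\le\beta$. Part (c) therefore shows that the sign restriction in (a) cannot be dropped.

**Proof.** (a) On $[\underline\beta+\gamma,\infty)$ we have $H_j^+\ge0\ge H_j^-$. By Lemma 1, $\Psi(P)$ lies between the means of $\widehat\Psi_n[H_j^+]$ and $\widehat\Psi_n[H_j^-]$. By Chebyshev's inequality, each of the two intervals misses the corresponding mean with probability at most $\alpha2^{-j-1}$. Summing over both signs and all $j$ proves coverage.

For the length, fix $\eta>0$ and an integer $R\ge\min E$ with $\gamma/R\le\eta$. The Brownian path, stopped on the line $\operatorname{Re}z=-\gamma$, is almost surely compact. If it meets every neighborhood of $E_R$, it meets $E_R$. Hence there is a fixed $j$ with
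$$R_j=R,\qquad E^{(j)}\supset E_R,\qquad\omega(E^{(j)})\le\omega(E)+\eta .$$
Both $H_j^\pm$ are bounded by $\epsilon$ in modulus on $E+\gamma$. By Lemma 2, $H_j^\pm(\gamma)\ge\epsilon^{\omega(E)+2\eta+o(1)}$. The two half-widths, and by (5) the expected distance between the two centers, are thus at most $n^{-\rho(E)+\eta+o(1)}$, uniformly over the class. Finally, $|CI_n|\le|I_j|$ for $n\ge j$, and $\eta$ is arbitrary.

(b) and (c). Choose $0<\tau\le c_0$ with $\tau\sqrt{C_1}\le(1-2\alpha)/2$. Use the pair of indices $(\tau\nu_n^-,\tau\nu_n^+)$ for (b), and $(0,\tau\nu_n)$ for (c). By (10), under the first distribution of the pair, the interval contains both targets with probability at least $(1-2\alpha)/2$. The targets are $\tau\Delta_n$ apart, and Lemma 3 applies. ∎

## 4 Examples

We now verify B1 and B2. In each case we bound the Kullback–Leibler divergence by the $\chi^2$ divergence.

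### 4.1 Estimation of a probability density function at a point

Since $\int K_\delta K_{\delta'}\le\|K\|_\infty/\max(\delta,\delta')$, B1 holds with $\gamma=1/2$ and $V=L\|K\|_\infty$.

For B2, fix $\beta>0$ and take $c_0=\beta/16$. On $[-1,1]$, set
$$v_\nu(y)=\int(1-|y|^u)\,\nu(du),\qquad p_\nu(y)=\tfrac14-\tfrac18|y|^\beta+v_\nu(y)\in[\tfrac1{16},\tfrac5{16}].\tag{12}$$
Spread the remaining mass uniformly over $1<|y|\le2$, where the density then lies in $[3/16,7/16]$. The two identities in B2 hold with
$$\psi_0=\tfrac14,\qquad k(u)=\int K(y)|y|^u\,dy,\qquad C_0=k(\beta)/8 .$$

The function $t\mapsto e^{-t/2}v_\nu(e^{-t})$ is the convolution on $(0,\infty)$ of $e^{-t/2}$ with $\int ue^{-(u+1/2)t}\nu(du)$. Young's inequality gives
$$\int_{-1}^1v_\nu^2\le8J(\nu)^2.\tag{13}$$
By Cauchy–Schwarz, the outer region contributes no more to $\int(p_\nu-p_{\nu'})^2$ than $[-1,1]$ does. Hence
$$\chi^2(P_\nu,P_{\nu'})\le32\int_{-1}^1v_{\nu-\nu'}^2\le256\,J(\nu-\nu')^2 .$$

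**Corollary 1.** *In Example 1, Theorems 1–3 hold with $\gamma=1/2$, for every $\beta>0$ and $M\ge1$.*

### 4.2 Estimation of a mean counterfactual outcome

For $\delta'\le\delta$,
$$E_P\varphi_\delta\varphi_{\delta'}\le E_P\frac1{\max(g(W),\delta)}=\int_\delta^\infty\frac{P(g(W)\le x)}{x^2}\,dx\le\frac{L\,\delta^{\beta-1}}{1-\beta}.$$
Thus B1 holds with $\gamma=(1-\beta)/2$.

For B2, let $g(w)=w$, give $W$ the density $\beta w^{\beta-1}$ on $(0,1]$, and take $c_0=\beta/4$. Define
$$\bar Q_\nu(w)=\frac12+\frac1\beta\int uw^{u-\beta}\,\nu(du)\in[\tfrac14,\tfrac34].$$
Then $\Psi(P_\nu)=\frac12+\nu(\mathbb R)$, and
$$\Psi(P_\nu)-\Psi_\delta(P_\nu)=\int_0^\delta\Big(1-\frac w\delta\Big)\bar Q_\nu(w)\,\beta w^{\beta-1}dw=\frac{\delta^\beta}{2(1+\beta)}+\int\frac{\delta^u}{1+u}\,\nu(du).$$
Set $Y=0$ for untreated units. The substitution $w=e^{-t}$ gives
$$\chi^2(P_\nu,P_{\nu'})\le\frac{16}3\int_0^1(\bar Q_\nu-\bar Q_{\nu'})^2\,\beta w^\beta\,dw=\frac{16}{3\beta}J(\nu-\nu')^2 .$$

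**Corollary 2.** *In Example 2, B1 holds with $\gamma=(1-\beta)/2$. When $g(w)=w$, B2 holds at the overlap exponent $\beta$, with $C_0<1$. For $M\ge1$, the minimax rate over $\mathcal M([\beta,\infty),M)$ is then $n^{-(2/\pi)\arctan\sqrt\beta}$.*

For comparison, balancing the bias and variance of truncation gives $n^{-\beta/(1+\beta)}$.

### 4.3 Estimation of a dose-response curve at a fixed dose

We have $E_P\varphi_\delta\varphi_{\delta'}\le L\int K_\delta K_{\delta'}$, so B1 holds with $\gamma=1/2$.

For B2, let $W$ be uniform and take $\bar Q_\nu(a,w)=p_\nu(a)$ from (12). The identities in B2 hold with the constants of Section 4.1. Since $\bar Q_\nu(1-\bar Q_\nu)\ge1/18$, inequality (13) gives $\chi^2(P_\nu,P_{\nu'})\le144L\,J(\nu-\nu')^2$.

One might hope to do better in model (2), where each observed stratum has a single exponent. Without regularity in $w$, this is not possible.

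**Corollary 3.** *In Example 3, Theorems 1–3 hold with $\gamma=1/2$, for every $\beta>0$ and $M\ge1$. Moreover, consider the submodel (2) with measurable $q_0,q_1,h$, where $h$ takes values in an exponent set $E$. Its minimax root mean squared error is $n^{-\rho(E)+o(1)}$. It is of exact order $n^{-\rho_\beta}$ when $E=[\beta,\infty)$.*

**Proof.** Only the claims about (2) remain. As $|q_1(w)|=|\bar Q(0,w)-\bar Q(1,w)|\le1$, the submodel lies in $\mathcal M(E,1)$. This gives the upper bounds.

Let $\beta=\min E$, and let $\nu\ge0$ be either index used in the proof of Theorem 1(b). Partition $[0,1]^d$ into $D$ cells of equal volume. Give $h$ a constant value on each cell, drawn independently from the normalized measure $\frac18\mathrm{Dir}_\beta+\nu$. Set $q_0=\frac14+\nu(\mathbb R)$ and $q_1=\frac18+\nu(\mathbb R)$.

Every draw belongs to the submodel and has target $\Psi(P_\nu)$. Average over the draws, and condition on the $(W_i,A_i)$. If the $W_i$ occupy distinct cells, the $Y_i$ are independent Bernoulli variables with means $p_\nu(A_i)$. The averaged law of the sample is therefore within $n^2/D$ of $P_\nu^n$ in total variation. Apply the testing argument of Theorem 1(b) to the two averaged laws, and let $D\to\infty$. ∎

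## 5 Discussion

For mixtures of powers, combining smoothing levels improves the rate exponent from $r$ to $(2/\pi)\arcsin\sqrt r$. In the three examples no estimator improves it further over all exponents in $[\beta,\infty)$. This remains true when the leading exponent is known, the mixture is one-signed and the distribution is fixed.

The upper bound of Theorem 1 tolerates a remainder in (1). Suppose that (1) holds up to a term bounded by a constant times $\delta^s$, with $s\ge\min E$. Use the filter (9) with $R=s+\gamma$. Its exponential factor makes $f_H$ vanish on $[0,t_0]$, where $t_0=R^{-1}\log(1/\epsilon)$. By Cauchy–Schwarz and (4), the additional bias is $O(\|f_H\|_2e^{-Rt_0})=O(\epsilon/H(\gamma))$. By (11), the rate exponent decreases by at most $\gamma/(2s+2\gamma)$. We do not claim that this loss is optimal.

Several questions remain. We have assumed that $\gamma$ and the treatment mechanism are known, and we have not treated smoothed parameters with a second order remainder. For general exponent sets we have not identified the factor $n^{o(1)}$. Our intervals rely on Chebyshev's inequality and a union bound, so they are conservative and would need sharper calibration in practice.

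## References

Armstrong, T. B. (2021). Adaptation bounds for confidence bands under self-similarity. *Bernoulli* 27.

Bibaut, A. F. and van der Laan, M. J. (2017). Data-adaptive smoothing for optimal-rate estimation of possibly non-regular parameters. arXiv:1706.07408.

Borwein, P., Erdélyi, T. and Zhang, J. (1994). Müntz systems and orthogonal Müntz–Legendre polynomials. *Trans. Amer. Math. Soc.* 342.

Brown, H. J. and Grabovsky, Y. (2024). On feasibility of extrapolation of completely monotone functions. *SIAM J. Math. Anal.* 56.

Brown, L. D., Low, M. G. and Zhao, L. H. (1997). Superefficiency in nonparametric function estimation. *Ann. Statist.* 25.

Cai, T. T., Low, M. G. and Xia, Y. (2013). Adaptive confidence intervals for regression functions under shape constraints. *Ann. Statist.* 41.

Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, II and III. *Ann. Statist.* 19.

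Fisher, S. D. and Micchelli, C. A. (1980). The $n$-width of sets of analytic functions. *Duke Math. J.* 47.

Giné, E. and Nickl, R. (2010). Confidence bands in density estimation. *Ann. Statist.* 38.

Golubev, G. K. and Levit, B. Y. (1996). Asymptotically efficient estimation for analytic distributions. *Math. Methods Statist.* 5.

Khan, S. and Tamer, E. (2010). Irregular identification, support conditions, and inverse weight estimation. *Econometrica* 78.

Low, M. G. (1997). On nonparametric confidence intervals. *Ann. Statist.* 25.

Ma, X. and Wang, J. (2020). Robust inference using inverse probability weighting. *J. Amer. Statist. Assoc.* 115.

Orihara, S., Komukai, S. and Li, F. (2026). Estimating the average treatment effect under limited overlap via polynomial approximation and extrapolation. arXiv:2608.09329.

Polyanskiy, Y. and Wu, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

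Port, S. C. and Stone, C. J. (1978). *Brownian Motion and Classical Potential Theory*. Academic Press.

Saff, E. B. and Totik, V. (1997). *Logarithmic Potentials with External Fields*. Springer.

Sasaki, Y. and Ura, T. (2022). Estimation and inference for moments of ratios with robustness against large trimming bias. *Econometric Theory* 38.

Schennach, S. M. (2020). A bias bound approach to non-parametric inference. *Rev. Econ. Stud.* 87.

Schucany, W. R. and Sommers, J. P. (1977). Improvement of kernel type density estimators. *J. Amer. Statist. Assoc.* 72.

Stone, C. J. (1980). Optimal rates of convergence for nonparametric estimators. *Ann. Statist.* 8.

Trefethen, L. N. (2020). Quantifying the ill-conditioning of analytic continuation. *BIT Numer. Math.* 60.

## 6 Appendix

### 6.1 Bias and variance of the estimator

**Proof of Lemma 1.** By B1 and Young's inequality,
$$E_P\left(\int_0^\infty|f_H(t)|e^{-\gamma t}|\varphi_{e^{-t}}(O)|\,dt\right)^2\le V\iint|f_H(t)f_H(s)|e^{-\gamma|t-s|}\,dt\,ds\le\frac{2V}\gamma\|f_H\|_2^2 .$$
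The estimator is therefore an average of independent, identically distributed, square integrable variables. The variance bound follows from (4).

For the mean, insert (1) with $\delta=e^{-t}$ and use Fubini's theorem. Equation (4) at $z=\gamma$ shows that the coefficient of $\Psi(P)$ is one. At $z=u+\gamma$ it gives the stated bias. Under the conditions of (5), that bias is at most $M/(\sqrt nH(\gamma))$ in absolute value. ∎

### 6.2 Asymptotic analysis of the filters

**Proof of Lemma 2.** Put $X=E+\gamma$ and $d(x,y)=|x-y|/(x+y)$. Choose $d_0\in(0,1)$ with $d\le d_0$ on $X\times X$. We use a variant of Fekete points in which the number of points is free. Maximize
$$\epsilon^{-m}\prod_{j<k}d(x_j,x_k)$$
over $m\ge0$ and $x_1,\dots,x_m\in X$. The expression is at most $\epsilon^{-m}d_0^{m(m-1)/2}$, which tends to zero as $m\to\infty$. A maximizer thus exists by compactness. Its value is at least $1/\epsilon>1$, so $m\ge1$ and its points are distinct.

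Adding a point cannot increase the value, which is the first inequality in (8). Removing $x_j$ cannot increase it either, which is the second. The second implies $d_0^{m-1}\ge\epsilon$, so $m=O(\ell)$, where $\ell=\log(1/\epsilon)$.

It remains to evaluate $B_{E,\epsilon}(\gamma)$. For $x>0$, let $G(z,x)=\log|(x+z)/(x-z)|$ be the Green function of $\mathbb C_+$. For a finite positive measure $\kappa$ on $X$, put $U^\kappa(z)=\int G(z,x)\,\kappa(dx)$. This function is nonnegative, is harmonic on $\mathbb C_+\setminus X$, and tends to zero at the imaginary axis. With $\kappa_\epsilon=\ell^{-1}\sum_j\mathrm{Dir}_{x_j}$,
$$|B_{E,\epsilon}(z)|=\epsilon^{U^{\kappa_\epsilon}(z)} .$$
We must show that $U^{\kappa_\epsilon}(\gamma)\to\omega(E)$.

*Lower bound.* By (8), $U^{\kappa_\epsilon}\ge1$ on $X$. This potential is continuous with values in $[0,\infty]$. Along Brownian motion started at $\gamma$, it is a nonnegative local martingale until the exit from $\mathbb C_+\setminus X$. Fatou's lemma gives $U^{\kappa_\epsilon}(\gamma)\ge\omega(E)$.

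*Upper bound.* The masses $m/\ell$ are bounded as $\epsilon\to0$. Every sequence $\epsilon\to0$ therefore has a subsequence along which $\kappa_\epsilon$ converges weakly to some $\kappa$. For $T>0$, the second inequality in (8) gives, at every node,
$$\int\min\{G(x_j,y),T\}\,\kappa_\epsilon(dy)\le1+T/\ell .$$
The truncated kernel is uniformly continuous on $X\times X$, and every point in the support of $\kappa$ is a limit of nodes. Passing to the limit and then letting $T\to\infty$ shows that $U^\kappa\le1$ on the support of $\kappa$.

The maximum principle for Green potentials states that the potential of a compactly supported positive measure, if at most one on its support, is at most one on the whole domain (Saff and Totik, 1997, Section II.5). Hence $U^\kappa$ is a bounded martingale along the same Brownian motion. Its limit at the exit time is at most one if the motion reaches $X$, and is zero otherwise. Thus $U^\kappa(\gamma)\le\omega(E)$.

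Since $G(\gamma,\cdot)$ is continuous on $X$, we have $U^{\kappa_\epsilon}(\gamma)\to U^\kappa(\gamma)$ along the subsequence. The two bounds prove the claim. ∎

### 6.3 Construction of the least favorable perturbations

**Proof of Lemma 3.** Let $\sigma$ be a finite signed measure on $E+\gamma$, with Stieltjes transform
$$F(s)=\int\frac{\sigma(dx)}{x+s}.$$
Define $\nu$ on $E$ by requiring that $\sigma$ be the image of $u\,\nu(du)$ under $u\mapsto u+\gamma$. Then $F$ is the Laplace transform of $t\mapsto\int ue^{-(u+\gamma)t}\nu(du)$. The definitions and Plancherel's theorem give
$$\|\nu\|=|\sigma|(\mathbb R),\qquad \nu(\mathbb R)=F(-\gamma),\qquad J(\nu)^2=\frac1{2\pi}\int_{-\infty}^\infty|F(iy)|^2\,dy.\tag{14}$$
We need $F$ to be small on the imaginary axis and comparatively large at $-\gamma$.

*General exponent sets.* Fix $R\ge\min E$ and put $\epsilon=n^{-1/2}$. Let $B=B_{E_R,\epsilon}$, with nodes $x_1,\dots,x_m$, and take
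$$F(s)=\frac{\epsilon B(s)}{x_1-s}.$$
This real rational function vanishes at infinity. Its only poles are simple and lie at the points $-x_j$. It is therefore the Stieltjes transform of the measure with masses
$$\sigma(\{x_j\})=\epsilon\,\frac{2x_j}{x_1+x_j}\prod_{k\ne j}\frac{x_k+x_j}{x_k-x_j}.$$
By (8), each mass has modulus at most two. Also $|B(iy)|=1$ and $B(-\gamma)=1/B(\gamma)$. Equation (14) gives
$$\|\nu\|\le2m,\qquad J(\nu)=\frac\epsilon{\sqrt{2x_1}},\qquad \nu(\mathbb R)=\frac\epsilon{(x_1+\gamma)B(\gamma)}.$$

Divide $\nu$ by $2m+(2\gamma)^{-1/2}=O(\log n)$. The result satisfies both constraints of the lemma, and by Lemma 2 its total mass is $n^{-\rho(E_R)+o(1)}$. The events of hitting $E_R$ increase to the event of hitting $E$, so $\rho(E_R)\downarrow\rho(E)$ as $R\to\infty$. Letting $R$ grow sufficiently slowly with $n$ proves the first claim.

*The half-line.* Put $\lambda=\beta+\gamma$ and $N=(\log n)/\pi$. On $\mathbb C\setminus(-\infty,-\lambda]$, define
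$$F(s)=\frac{C_N(s/\lambda)}{n\,\big(1+\sqrt{1+s/\lambda}\big)^4},$$
with the principal square root. Since $|1+\sqrt w|^2\ge1+|w|$, the first bound in (6) gives
$$|F(s)|\le(1+|1+s/\lambda|)^{-2}.$$
The function $F$ is analytic, satisfies $F(\bar s)=\overline{F(s)}$, and has continuous boundary values on each side of the slit. It is bounded near the tip of the slit and is $O(|s|^{-2})$ at infinity. Cauchy's formula on a keyhole contour shows that it is the Stieltjes transform of
$$\sigma(dx)=-\pi^{-1}\operatorname{Im}F(-x+i0)\,dx,\qquad x\ge\lambda .$$
This density is at most $\lambda^2/(\pi x^2)$ in modulus, so $\|\nu\|\le\lambda/\pi$.

The second bound in (6) gives $|F(iy)|\le n^{-1/2}(1+|y|/\lambda)^{-2}$, so $J(\nu)^2\le\lambda/(3\pi n)$. Finally, $\arccos(-\gamma/\lambda)=\pi(1-\rho_\beta)$, and hence
$$\nu(\mathbb R)=F(-\gamma)\ge\frac{\cosh\{N\pi(1-\rho_\beta)\}}{16n}\ge\frac{n^{-\rho_\beta}}{32}.$$
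Dividing $\nu$ by $1+\lambda$ proves the second claim. ∎
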